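# The Price of an Unknown Score in Stein-Based Feature Selection: Matching Statistical and Computational Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of the set $\mathcal S_0$ in the model $\mathbb E(y\mid x)=G(x_{\mathcal S_0})$, where $G$ is a $\beta$-Hölder function of $s$ out of $p$ features. If the score of the design is known and the expected Hessian has diagonal entries of size at least $\lambda$ on $\mathcal S_0$, the second-order Stein formula recovers $\mathcal S_0$ from $O(\lambda^{-2}\log p)$ observations in linear time. We determine how much of this guarantee survives when the design is only known to be within $\varepsilon$ of the Gaussian in a $C^2$ sense. Put $r=\varepsilon/\lambda$. For large $r$, every procedure needs $\binom{s+\lceil r^{2/\beta}\rceil}{s}^{\Omega(1)}$ observations, and every statistical query procedure has cost $p^{\Omega(\min\{s,\,r^{2/(1+\beta)}\})}$. A single algorithm attains both exponents up to constant factors. For Lipschitz links, there are designs arbitrarily close to Gaussian on which $O(s\log p)$ observations suffice with the score, while $e^{\Omega(s)}$ observations or query cost $p^{\Omega(\sqrt s)}$ are necessary without it.

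## 1 Introduction

In nonparametric feature selection, a response $y$ depends on a vector $x\in\mathbb R^p$ through

$$\mathbb E(y\mid x)=G(x_{\mathcal S_0}),\qquad |\mathcal S_0|=s,\tag{1}$$

and the goal is to find $\mathcal S_0$ without knowing $G$. Under smoothness and identifiability conditions alone, this takes a number of observations exponential in $s$ (Comminges and Dalalyan, 2012).

Stein's formula offers a way around this barrier. If $x$ has density $P$ and $T=\nabla^2P/P$ is its second-order score, then $\mathbb E[yT(x)]$ is the expected Hessian of the regression function. Identities of this kind underlie average derivative estimation (Härdle and Stoker, 1989), principal Hessian directions (Li, 1992), and estimators for index models with a known non-Gaussian design (Yang, Balasubramanian and Liu, 2017). Du, Li, Gu and Feng (2025) apply the second-order identity to (1). Assuming a nondegenerate expected Hessian, they state selection guarantees for neural networks and Hölder links with $n=\Omega(p^2)$, and with $n=\Omega(s\log p)$ after diagonal screening.

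Their method takes the score as an input. They show that estimating a Gaussian covariance matrix leaves the $p^2$ guarantee unchanged, and they leave open the effect of an unknown nonparametric score. Learning a score is hard (Baliga, 2026), but this does not settle the question. Selection is a discrete problem with labelled data, and a procedure might bypass the score, as the Lasso does in linear regression.

We show that the cost cannot be bypassed, and we determine it. It is governed by the ratio $r$ of the uncertainty in the design to the Hessian signal. First, the sample size must be a power of the number of polynomials of degree $r^{2/\beta}$ in $s$ variables. This holds even with noiseless responses and with the design density revealed at every sample point. Second, the exponent of $p$ in the statistical query cost is at least of order $\min\{s,r^{2/(1+\beta)}\}$. Third, one algorithm meets both bounds. In the regime where a known score gives $n\asymp s\log p$, polynomial sample size survives exactly when the design is known to accuracy $O(s^{-1/2})$.

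Section 2 sets up the problem and compares it with earlier work. Section 3 gives the lower bounds and Section 4 the algorithm. Section 5 treats ReLU networks and other variants, and Section 6 discusses limitations. Proofs are in the supplementary material.

**Notations.** We write $\gamma$ for the standard Gaussian law, $\varphi$ for its density and $\Phi$ for its univariate distribution function. The norm and inner product of $L^2(\gamma)$ are $\|\cdot\|_\gamma$ and $\langle\cdot,\cdot\rangle_\gamma$. Otherwise $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The orthonormal Hermite polynomials are $h_\alpha$, and $f^{>\ell}$ is the part of $f$ of Hermite degree above $\ell$. Clipping to $[-R,R]$ is written $[\,\cdot\,]_R$. The exponent $\beta\in(0,1]$ is fixed. Constants $c,C>0$ depend only on $\beta$ and may change between occurrences. We regard $G$ as a function on $\mathbb R^p$ when convenient.

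## 2 Feature selection with an unknown score

### 2.1 Problem setup

We observe $n$ independent copies of $(x,y)$. Here $x$ has density $w\varphi$, and $y=G(x_{\mathcal S_0})+\xi$ with $\xi\sim N(0,1)$ independent of $x$.

**Assumption 1.** For all $z,z'$ we have $|G(z)-G(z')|\le\|z-z'\|^\beta$, and $|\mathbb E_\gamma G|\le1$.

**Assumption 2.** The function $w$ is $C^2$, and $|w-1|$, $\|\nabla w\|$ and $\|\nabla^2w\|$ are everywhere at most $\varepsilon$, where $0<\varepsilon\le1/4$.

Such a design is strongly log-concave: the Hessian of its negative log-density is within $2\varepsilon$ of the identity. Its second-order score is

$$T(x)=xx^\top-I+\frac{\nabla^2w-x\nabla w^\top-\nabla w\,x^\top}{w}.\tag{2}$$

Hence $e^\top T(x)e$ is sub-exponential, uniformly over unit vectors $e$.

Let $A=\mathbb E[yT(x)]=\int G\,\nabla^2(w\varphi)$. Integration by parts shows that $A$ vanishes outside $\mathcal S_0\times\mathcal S_0$. It equals $\mathbb E\nabla^2G(x)$ when $G$ is smooth with bounded derivatives.

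**Assumption 3.** $\min_{j\in\mathcal S_0}|A_{jj}|\ge\lambda$.

This is the signal condition used in the analysis of diagonal screening by Du et al. The three assumptions force $\lambda\le6/\sqrt s$ (see the proof of Lemma 2). Thus $\lambda\asymp s^{-1/2}$ is the strongest possible signal.

Let $\mathcal M$ be the class of models satisfying Assumptions 1–3. A procedure knows $p,s,\beta,\lambda,\varepsilon$, but not $G$ or $w$. Define

$$r=\frac\varepsilon\lambda,\qquad H=\log\binom{s+\lceil r^{2/\beta}\rceil}{s},\qquad k_*=\min\{s,\ r^{2/(1+\beta)}\}.$$

### 2.2 The benchmark with a known score

The following proposition is diagonal screening with the dependence on $\lambda$ made explicit. It is included for comparison.

**Proposition 1.**

(a) *If $T$ is known, $\mathcal S_0$ can be recovered with probability at least $1-1/p$ from $n\le C\lambda^{-2}\log p$ observations, using $O(np)$ operations and evaluations of entries of $T$.*

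(b) *If $r\le1/36$, the same holds without knowing $T$.*

(c) *If $s\ge4$, $p\ge2s$ and $\lambda\le c/\sqrt s$, recovery with probability $2/3$ requires $n\ge c\lambda^{-2}\log p$, even when $w\equiv1$.*

At $\lambda\asymp s^{-1/2}$ this is the rate $s\log p$.

### 2.3 Comparisons with existing lower bounds

Comminges and Dalalyan (2012) prove exponential lower bounds for selection using random trigonometric sums. Beretta, Harms and Koch (2025) find the exact order for Boolean functions. Joshi, Misiakiewicz and Srebro (2024) characterize the statistical query cost of support recovery under product designs. All these lower bounds hold with a known design. By Proposition 1, Assumption 3 removes that kind of hardness.

The closest work in technique is Baliga (2026). It shows that learning the first-order score of a smooth, strongly log-concave law on $\mathbb R^d$ to squared error $d/m$ takes $\binom{d+m}{m}^{\Theta(1)}$ samples. The proof perturbs the Gaussian by random fields, including periodic ones. Related counts appear in the entropy bounds of Bizeul and Klartag (2025), and Song (2024) proves cryptographic hardness of score estimation. Hardness of score estimation limits plug-in methods. Our bounds apply to procedures that see the responses and need never estimate a score, and their exponents depend on the smoothness of the link.

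We also borrow the device of perturbing the design and the regression function by the same random function. It is used for lower bounds on bilinear functionals by Robins, Tchetgen Tchetgen, Li and van der Vaart (2009).

## 3 Lower bounds for feature selection

Call a model in $\mathcal M$ *regular* if $G$ is smooth and bounded, every pair of features is exactly standard Gaussian, and

$$2\lambda I_s\preceq A_{\mathcal S_0\mathcal S_0}\preceq C\lambda I_s .$$

Regular models meet the nonsingularity, incoherence, tail and curvature conditions in Assumptions 1–4 of Du et al., with the coordinate projection as first layer and curvature constant $\lambda$. Their covariance matrix is the identity, so covariance estimation cannot help. Both lower bounds use only regular models.

### 3.1 A lower bound on the sample size

**Theorem 1.** *Suppose that $s\ge4$, $p\ge s+1$, $\lambda\le c/\sqrt s$ and $r\ge C$. If $n\le e^{cH}$, then for every estimator there is a regular model under which*

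$$\mathbb P(\widehat{\mathcal S}_0=\mathcal S_0)<2/3 .$$

*This remains true if the estimator is given $s-1$ of the relevant features, two candidates for the last one, and the exact values $G(x_i)$ and $w(x_i)$ for all $i\le n$.*

In the construction, the two candidate supports share one design. The score by itself therefore says nothing about which is correct. Yet the score and $O(\lambda^{-2}\log p)$ noisy responses decide the question, while exponentially many exact values of the density and the link do not.

The proof rests on a random function that is uniformly smooth but looks like independent noise on a sample. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with the uniform probability measure.

**Lemma 1.** *For all integers $d\ge1$ and $\omega\ge C$, there are a number $N$ with $\log N\ge c\log\binom{d+\omega^2}{d}$ and a random smooth function $Y:\mathbb T^d\to\mathbb C$ with the following properties.*

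(i) *Always, $|Y|\le1$, $|\partial_eY|\le C\omega$ and $|\partial_e^2Y|\le C\omega^2$ for all unit vectors $e$.*

(ii) *With probability at least $0.99$, $\int|Y|^2\ge c_1:=1/4800$.*

(iii) *Let $v_1,\dots,v_n$ be independent uniform points, independent of $Y$. The law of $(v_i,Y(v_i))_{i\le n}$ is within $3n/\sqrt N$ in total variation of the law of $(v_i,\zeta_i)_{i\le n}$. Here the $\zeta_i$ are i.i.d., rotation invariant in $\mathbb C$, and independent of the points.*

At frequency $\omega$, the design can be perturbed with amplitude $\varepsilon\omega^{-2}$ and the link with amplitude $\omega^{-\beta}$. Aligned perturbations create a Hessian signal of order $\varepsilon\omega^{-\beta}$. A signal of size $\lambda$ can thus be carried entirely at frequency $\omega\asymp r^{1/\beta}$.

### 3.2 A lower bound on computation

A *statistical query procedure* (Kearns, 1998) adaptively submits $Q$ functions $\psi(x,y)\in[-1,1]$. For each, it receives a number within $\tau\in(0,1]$ of $\mathbb E\psi$. It may be randomized, and it must succeed for every valid choice of answers. Its *cost* is $Q/\tau^2$.

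**Theorem 2.** *Suppose that $s\ge C$, $p\ge4s^2$, $\lambda\le c/\sqrt s$ and $r\ge C$. Every statistical query procedure that recovers $\mathcal S_0$ with probability at least $2/3$ on all regular models has*

$$Q/\tau^2\ge p^{\,ck_*}.$$

The hard models have a short description. A hidden set $M$ of $20L\asymp k_*$ features is mapped to $L$ phases $z=\Xi\,(2\pi\Phi(x_l))_{l\in M}$ by a sign matrix $\Xi$. With $f=L^{-1/2}\sum_i\cos z_i$, the design is $w=1-bf$ and the link contains the term $a\sin f$. The phases are independent of any $L$ features, but every feature of $M$ has a Hessian signal of order $\lambda$. Only $M$ is unknown, and here the design depends on it.

## 4 A screening-and-selection procedure without the score

Write $\theta_\alpha=\langle G,h_\alpha\rangle_\gamma$. The signal $A$ depends on the unknown design, whereas these coefficients do not. The following inequality connects the two.

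**Lemma 2.** *For every model in $\mathcal M$, every nonempty $M\subseteq\mathcal S_0$ and every integer $\ell\ge2$,*

$$\lambda\sqrt{|M|}\le3\Big(\sum_{|\alpha|\le\ell,\ \operatorname{supp}\alpha\cap M\ne\emptyset}\theta_\alpha^2\Big)^{1/2}+8\varepsilon\ell^{-\beta/2}.$$

Both exponents can be read from Lemma 2. A single feature becomes visible at degree $\ell\asymp r^{2/\beta}$. A set of $\ell$ features becomes visible at degree $\ell$ once $\ell\gtrsim r^{2/(1+\beta)}$.

The coefficients can be estimated without knowing $w$. The bias is the product of the design error and the approximation error. Suppose that $r\ge1$, and set

$$k=\lceil(200r)^{2/(1+\beta)}\rceil,\qquad D=\lceil(200r)^{2/\beta}\rceil .$$

**Lemma 3.** *Let $\mathcal D$ be a set of multi-indices of degree at most $D$, and let $\rho=\|G-\sum_{\alpha\in\mathcal D}\theta_\alpha h_\alpha\|_\gamma$. There is a procedure $\mathrm{Fit}(\mathcal D)$ whose output satisfies*

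$$\|\widehat\theta-(\theta_\alpha)_{\alpha\in\mathcal D}\|\le4\varepsilon\rho+\lambda/100$$

*with probability at least $1-1/(2p)$. It uses $e^{CH}\lambda^{-2}\log p$ observations and $e^{CH}\lambda^{-2}p^{C}|\mathcal D|$ arithmetic operations and Gaussian draws.*

**Algorithm 1.** Each call to Fit uses fresh observations.

1. *Screening.* If $k\ge s$, put $\mathcal I=\emptyset$. Otherwise compute $\widehat\theta=\mathrm{Fit}(\{|\alpha|\le k\})$, put $\Delta=\lambda\sqrt k/20$, and let $\mathcal I\subseteq\{1,\dots,p\}$ minimize
$$\sum_{\operatorname{supp}\alpha\not\subseteq\mathcal I}\widehat\theta_\alpha^2+\frac{\Delta^2}{s}|\mathcal I|.\tag{3}$$
2. *Selection.* Compute $\widetilde\theta=\mathrm{Fit}(\{|\alpha|\le D:\ |\operatorname{supp}\alpha\setminus\mathcal I|\le\min(k,s)\})$.
3. Return $\widehat{\mathcal S}_0=\{j:\ \sum_{\alpha:\,\alpha_j>0}\widetilde\theta_\alpha^2\ge\lambda^2/36\}$.

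Problem (3) is a minimum cut problem. Screening may miss up to $k$ relevant features, and the second step finds them by exhaustive search.

**Theorem 3.** *Let $r\ge1$ and $p\ge2$. On every model in $\mathcal M$, Algorithm 1 returns $\mathcal S_0$ with probability at least $1-1/p$. It uses at most $e^{CH}\lambda^{-2}\log p$ observations and $e^{CH}\lambda^{-2}p^{Ck_*}$ operations. It has a statistical query implementation of cost at most $e^{CH}\lambda^{-4}p^{Ck_*}$.*

Let $n^*$ and $Q^*$ be the least sample size and the least query cost that allow recovery with probability $3/4$ throughout $\mathcal M$.

**Corollary 1.** *Under the conditions of Theorem 2,*

$$\log n^*\asymp H+\log(\lambda^{-2}\log p),\qquad \log Q^*\asymp k_*\log p+H+\log(1/\lambda).$$

For $\beta=1$ and $\lambda=c/\sqrt s$, the results are as follows.

| Knowledge of the design | Sample size, for $p$ polynomial in $s$ | Exponent of $p$ in the query cost |
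|---|---|---|
| Known score, or $\varepsilon\le\lambda/36$ | $\Theta(s\log p)$ | at most $1$ |
| $\varepsilon\asymp s^{-1/2}$ | $s^{\Theta(1)}$ | $O(1)$ |
| $\varepsilon\asymp s^{-\eta}$, fixed $0<\eta<1/2$ | $\exp\Theta(s^{1-2\eta}\log s)$ | $\Theta(s^{1/2-\eta})$ |
| Any fixed $\varepsilon>0$ | $\exp\Theta(s)$ | $\Theta(\sqrt s)$ |

## 5 Additional issues

*ReLU networks.* With noisy responses, both lower bounds hold when the link must be a ReLU network with biases. Each hard link is a sum of two bounded Lipschitz functions. Replace each summand $f$, with bound $a$ and Lipschitz constant $\ell$, by

$$\Big[\min_{x'\in\mathcal X}\big\{f(x')+\ell\max_{e\in\mathcal V}\langle e,x-x'\rangle\big\}\Big]_a .$$

Here $\mathcal X\subset\mathbb R^s$ is a finite grid and $\mathcal V$ is a finite set of unit vectors. This is a ReLU network with the same two bounds, so Assumption 1 still holds by (F2) below. As the grids are refined and enlarged, it converges to $f$ in $L^2(\gamma)$, uniformly over such $f$. The matrix $A$ then converges, and the law of the data converges in total variation. The factor $2$ in the definition of regularity preserves Assumption 3, and halving the tolerance handles queries.

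*Unlabelled data and scale.* An unlabelled observation is less informative than a labelled one, so Theorem 1 bounds the total number of both. It also allows noiseless responses. It is therefore unaffected by multiplying $G$ by $1/\lambda$, which makes the Hessian signal of constant order.

## 6 Discussion

A nondegenerate expected Hessian makes feature selection easy when the design is known to an accuracy comparable with the signal. Beyond that accuracy, sample size and computation deteriorate at two different rates, governed by $r^{2/\beta}$ and $r^{2/(1+\beta)}$. No improvement in score estimation can change the first rate, and no statistical query method can change the second.

The constants in the exponents are not identified, and Theorem 2 covers only statistical query procedures. The lower bounds extend to any larger class of designs, but Theorem 3 is proved only under Assumption 2. We do not treat networks without biases, which are positively homogeneous.

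# Supplementary Material

Put $u(t)=2\pi\Phi(t)$ and $u_l=u(x_l)$. Under $\gamma$, the $u_l$ are independent and uniform on $\mathbb T$. We have $|u'|\le3$ and $|u''|\le2$. Also $\mathbb E_\gamma u''=0$, $\mathbb E_\gamma(u')^2=2\pi/\sqrt3>2$ and $\operatorname{Var}_\gamma(u')>0$. We use three elementary facts.

- **(F1)** If $f(x)=\tilde f(u_1,\dots,u_p)$, then $\|\nabla f\|\le3\|\nabla\tilde f\|$ and $\|\nabla^2f\|\le9\|\nabla^2\tilde f\|+2\|\nabla\tilde f\|$.
- **(F2)** If $|f|\le a$ and $f$ is $a\omega$-Lipschitz, its $\beta$-Hölder constant is at most $2a\omega^\beta$. This follows from $\min(1,t)\le t^\beta$.
- **(F3)** For integers $1\le m\le m'$, we have $\log\binom{m+m'}{m}\asymp m\log(2m'/m)$. Multiplying either argument by a constant therefore changes this quantity by at most a constant factor.

## A Proof of Proposition 1

**Lemma 4.** *Under Assumption 1, $\|G^{>\ell}\|_\gamma\le2(\ell+1)^{-\beta/2}$ for all integers $\ell\ge0$. Moreover, $\|G\|_\gamma\le3$ and $\mathbb E_\gamma G^4\le C$.*

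*Proof.* The function $G_t(x)=\inf_z\{G(z)+t^{\beta-1}\|x-z\|\}$ is $t^{\beta-1}$-Lipschitz, and $0\le G-G_t\le t^\beta$. The identity $\sum_\alpha|\alpha|\langle f,h_\alpha\rangle_\gamma^2=\mathbb E_\gamma\|\nabla f\|^2$ gives $\|G_t^{>\ell}\|_\gamma\le t^{\beta-1}(\ell+1)^{-1/2}$. Take $t=(\ell+1)^{-1/2}$ for the first claim. The case $\ell=0$ gives the second. Gaussian concentration for $G_1$ gives the third. ∎

**Lemma 5.** *Let $J$ be a set of $d\ge1$ features and let $0<\mu\le c/\sqrt d$. There is a smooth function $B_{J,\mu}$ of $x_J$ with $\mathbb E_\gamma\nabla^2B_{J,\mu}=\mu I_J$, whose absolute value and gradient norm are at most $C\mu\sqrt d\le1/4$.*

*Proof.* Let $B=\sin(d^{-1/2}\sum_{l\in J}\cos u_l)$. Then $|B|\le1$ and $\|\nabla B\|\le3$. The function $B$ is symmetric and even in each coordinate. Hence the $J\times J$ block of $\mathbb E_\gamma\nabla^2B=\mathbb E_\gamma[B(xx^\top-I)]$ is a multiple of the identity. Since $\cos u_l$ has a symmetric law, the multiple is

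$$\rho_d^{\,d-1}\operatorname{Cov}_\gamma\big(\sin(d^{-1/2}\cos u_l),\,x_l^2\big),\qquad \rho_d=\mathbb E\cos(d^{-1/2}\cos u_l)\in\Big[1-\frac1{4d},1\Big].$$

In particular $3/4\le\rho_d^{\,d-1}\le1$.

The function $\cos u(t)$ is strictly increasing in $|t|$, so $\operatorname{Cov}_\gamma(\cos u_l,x_l^2)$ is a positive absolute constant. Write each covariance using two independent copies, and use $\cos1\le\sin'\le1$ on $[-1,1]$. This shows that the multiple is of order $d^{-1/2}$. Rescale $B$. ∎

By (F2), the Hölder constant of $B_{J,\mu}$ is at most $1/2$.

*Proof of Proposition 1.* We use the median-of-means estimator. For a variable of variance at most $V$, it has error below $\tau$ with probability $1-\delta$, given $C(1+V/\tau^2)\log(2/\delta)$ observations.

(a) By (2) and Lemma 4, $\mathbb E[y^2T_{jj}^2]\le C$. Estimate every $A_{jj}$ with error below $\lambda/4$, and threshold the absolute values at $\lambda/2$.

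(b) Replacing $T_{jj}$ by $x_j^2-1$ changes the mean by $|\mathbb E_\gamma[G(\partial_j^2w-2x_j\partial_jw)]|\le9\varepsilon\le\lambda/4$. The same threshold works.

(c) Take $J=\{1,\dots,s-1\}$ and the links $B_{J,\lambda}+B_{\{j\},\lambda}$ for $j\ge s$. Their pairwise Kullback–Leibler divergences are at most $C\lambda^2$ per observation. Fano's inequality bounds the average success probability by $(Cn\lambda^2+\log2)/\log(p-s+1)$. Finally, $p-s+1\ge\max(5,p/2)$. ∎

## B Proof of the theorems in Section 3

### B.1 Proof of Lemma 1

*The field.* Put

$$t=\min\{d,\lfloor\omega^2/16\rfloor\},\qquad q=\lfloor(\omega^2/(16t))^{1/4}\rfloor\ge1,\qquad \Omega=q\sqrt t .$$

Then $4q\Omega\le\omega$. Let $\Lambda\subset\mathbb Z^d$ consist of the vectors with exactly $t$ nonzero entries, each in $\{\pm1,\dots,\pm q\}$. All of them have norm at most $\Omega$. The number $N=|\Lambda|=\binom dt(2q)^t$ satisfies

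$$(2qd/t)^t\le N\le(4q)^d .$$

Let $m\le m'$ be the numbers $d$ and $\omega^2$ in increasing order. Then $m/32\le t\le m$ and $qd/t\ge\max\{1,\frac14(m'/m)^{1/4}\}$. By (F3), $\log N\ge c\log\binom{d+\omega^2}{d}$. In particular, $N$ exceeds any prescribed constant once $\omega\ge C$.

Take independent circular complex Gaussians $g_\nu$ with $\mathbb E|g_\nu|^2=1$, and define

$$Z(v)=N^{-1/2}\sum_{\nu\in\Lambda}g_\nu e^{\mathrm i\langle\nu,v\rangle},\qquad \mathcal J(v)=\big((2\Omega)^{-\ell}\nabla^\ell Z(v)\big)_{\ell\ge1}.$$

We view $\mathcal J(v)$ in the Hilbert direct sum of the tensor spaces with their Frobenius norms. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Set

$$\mathcal E=\frac{\|\mathcal J\|^2}{16q^2},\qquad Y=\chi(\mathcal E)\,\frac{Z}{\sqrt{1+|Z|^2}} .$$

*Proof of (i).* Since $\|\partial_e\nabla^\ell Z\|_F\le\|\nabla^{\ell+1}Z\|_F$, we have $\|\partial_e\mathcal J\|\le2\Omega\|\mathcal J\|$ and $\|\partial_e^2\mathcal J\|\le4\Omega^2\|\mathcal J\|$. Therefore

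$$|\partial_e\mathcal E|\le4\Omega\mathcal E,\qquad|\partial_e^2\mathcal E|\le16\Omega^2\mathcal E .$$

On $\{\mathcal E\le2\}$ we also have $|\partial_eZ|\le2\Omega\|\mathcal J\|\le3\omega$ and $|\partial_e^2Z|\le4\Omega^2\|\mathcal J\|\le6\omega^2$. Outside this set $Y=0$. The map $z\mapsto z/\sqrt{1+|z|^2}$ has bounded first and second real derivatives, so the chain rule gives (i).

*The cutoff is rarely active.* Fix $v$ and put $\tilde g_\nu=g_\nu e^{\mathrm i\langle\nu,v\rangle}$. With $\circ$ denoting entrywise powers,

$$\|\mathcal J(v)\|^2=\tilde g^*W\tilde g,\qquad W=\frac1N\sum_{\ell\ge1}\Gamma^{\circ\ell},\qquad\Gamma_{\nu\nu'}=\frac{\langle\nu,\nu'\rangle}{4\Omega^2}.$$

The matrix $\Gamma$ is positive semidefinite with diagonal at most $1/4$. Hence $\operatorname{tr}W\le1/3$ and $\mathbb E\|\mathcal J(v)\|\le1$.

The set $\Lambda$ is invariant under signed permutations, so $\sum_\nu\nu\nu^\top$ is a multiple of the identity. It follows that $\|\Gamma\|\le N/(4d)$. Schur's inequality for entrywise products of positive semidefinite matrices gives $\|\Gamma^{\circ\ell}\|\le4^{-(\ell-1)}\|\Gamma\|$. Thus $\|W\|\le1/(3d)$, and Gaussian concentration yields

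$$\mathbb P(\mathcal E(v)>1)\le e^{-3d(4q-1)^2}\le(4q)^{-d}\le1/N.\tag{4}$$

*Proof of (ii).* The variable $\int|Z|^2$ has mean $1$ and variance $1/N$. The variable $\int(|Z|^2+|Z|^4)$ has mean $3$. By Chebyshev's inequality, Markov's inequality and (4), with probability at least $0.995-4804/N\ge0.99$,

$$\int|Z|^2\ge\frac12,\qquad\int(|Z|^2+|Z|^4)\le600,\qquad\int\mathbf 1\{\mathcal E>1\}\le\frac1{4800}.$$

The first two bounds and Cauchy–Schwarz give $\int|Z|^2/(1+|Z|^2)\ge1/2400$. The third then gives (ii).

*Proof of (iii).* Given the points, $(Z(v_i))_{i\le n}$ is circular Gaussian with covariance

$$\Sigma_{il}=N^{-1}\sum_\nu e^{\mathrm i\langle\nu,v_i-v_l\rangle}.$$

Here $\Sigma_{ii}=1$, and $\mathbb E|\Sigma_{il}|^2=1/N$ for $i\ne l$.

If $\|\Sigma-I\|_F\le1/2$, the divergence from the standard circular Gaussian is $\operatorname{tr}(\Sigma-I)-\log\det\Sigma\le\|\Sigma-I\|_F^2$. By Pinsker's inequality, the total variation distance is then at most $2\|\Sigma-I\|_F$. This bound is trivial in the other case. Its expectation is at most $2n/\sqrt N$. By (4), the cutoff affects some sample point with probability at most $n/N$. This proves (iii), with $\zeta_i$ distributed as $g_\nu/\sqrt{1+|g_\nu|^2}$. ∎

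### B.2 Proof of Theorem 1

*The models.* Let $d=s-3$ and $J=\{1,\dots,s-1\}$. Let $Y_s$ and $Y_{s+1}$ be independent copies of the field in Lemma 1. For $j\in\{s,s+1\}$, put

$$F_j(x)=\operatorname{Re}\big[e^{\mathrm i(\omega u_j+u_{s-2}+u_{s-1})}\,Y_j(u_1,\dots,u_d)\big].$$

By Lemma 1(i) and (F1), there is an absolute constant $C_1\ge1$ with

$$|F_j|\le1,\qquad\|\nabla F_j\|\le C_1\omega,\qquad\|\nabla^2F_j\|\le C_1\omega^2 .$$

Integrating $F_j$ over any one of $x_j,x_{s-2},x_{s-1}$ under $\gamma$ gives zero. Set $K=6C_1/c_1$ and

$$\omega=\Big\lfloor\frac{(r/(4K))^{1/\beta}}{C_1}\Big\rfloor,\qquad a=\frac Kr,\qquad b=\frac{\varepsilon}{2C_1\omega^2},\qquad\mu=(2+K+K^2)\lambda .$$

Hypothesis $j$ has support $J\cup\{j\}$ and

$$w=1-b(F_s+F_{s+1}),\qquad G_j=B_{J,\mu}+aF_j .$$

The function $w$ is a density relative to $\gamma$. It satisfies Assumption 2, does not depend on $j$, and has standard Gaussian bivariate marginals. Since $a(C_1\omega)^\beta\le1/4$, (F2) gives Assumption 1.

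*The Hessian.* Let $j'$ be the other candidate. The marginal of $x_J$ is Gaussian, so $B_{J,\mu}$ contributes $\mu I_J$ to $A$. Each entry of $xx^\top-I$ omits one of the three phase coordinates, so $\mathbb E_\gamma\nabla^2F_j=\mathbb E_\gamma[F_j(xx^\top-I)]=0$. Integrating over $x_{j'}$ gives $\mathbb E_\gamma[F_{j'}\nabla^2F_j]=0$. Hence

$$A=\mu I_J+R,\qquad R=-ab\,\mathbb E_\gamma[F_j\nabla^2F_j],\qquad\|R\|\le K\lambda .$$

Let $F_j^\perp$ be defined like $F_j$, with the imaginary part. Then

$$\partial_j^2F_j=-\omega^2u'(x_j)^2F_j-\omega u''(x_j)F_j^\perp .$$

Averaging over $u_{s-1}$ turns $F_jF_j^\perp$ into $0$ and $F_j^2$ into $|Y_j|^2/2$. On the event in Lemma 1(ii), therefore,

$$R_{jj}=\tfrac12ab\omega^2\,\mathbb E_\gamma(u')^2\int|Y_j|^2\ge\frac{K\lambda c_1}{2C_1}=3\lambda .$$

For a vector $e=(e_J,e_j)$, it follows that

$$e^\top Ae\ge(\mu-K\lambda)\|e_J\|^2-2K\lambda\|e_J\||e_j|+3\lambda e_j^2\ge2\lambda\|e\|^2 .$$

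Also $\|A\|\le C\lambda$. Thus both hypotheses are regular with probability at least $0.98$.

*Indistinguishability.* Draw $j$ uniformly, and draw the fields from their unconditioned law. The design points depend on the fields, so we generate them by rejection sampling. Propose independent points $x_i\sim\gamma$ and accept each with probability $w(x_i)/2$. The number of proposals needed for $n$ acceptances has mean $2n$. Hence $n'=40n$ proposals suffice with probability at least $0.95$.

The acceptance probabilities and all the data, including $G_j(x_i)$ and $w(x_i)$, can be generated from

$$\big(x_i,\ F_j(x_i),\ F_{j'}(x_i)\big)_{i\le n'}\tag{5}$$

by a rule that does not involve $j$.

The proposals are independent of the fields. Apply Lemma 1(iii) to each of the two independent fields. Multiplying $\zeta_i$ by a unimodular function of $x_i$ leaves the joint law unchanged. So (5) is within $6n'/\sqrt N$ in total variation of $(x_i,\operatorname{Re}\zeta_i,\operatorname{Re}\zeta_i')_{i\le n'}$, where the $\zeta_i'$ are independent copies. This last law does not depend on $j$.

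Any estimator thus identifies $j$ with probability at most $0.55+240n/\sqrt N$. This is at most $0.6$ when $n\le\sqrt N/4800$. Conditionally on regularity, the probability is at most $0.6/0.98<2/3$.

Finally, $d\asymp s$ and $\omega^2\asymp r^{2/\beta}$. For $r\ge C$, Lemma 1 and (F3) give $\sqrt N/4800\ge N^{1/4}\ge e^{cH}$. ∎

### B.3 Proof of Theorem 2

**Lemma 6.** *For every $L\ge1$ there is a matrix $\Xi\in\{\pm1\}^{L\times20L}$ with $\|\Xi\|\le C\sqrt L$ and the following property. If $v$ is uniform on $\mathbb T^{20L}$, then $\Xi v$ is uniform on $\mathbb T^L$ conditionally on any $L$ coordinates of $v$.*

*Proof.* Choose the signs independently and uniformly. The norm bound holds with probability at least $1/2$ (Vershynin, 2018, Theorem 4.4.5).

Fix $19L$ columns and reveal them in order. If their rank is below $L$, then at least $18L$ of them fall in a proper subspace spanned by their predecessors. A proper subspace of $\mathbb R^L$ contains at most half of the sign vectors. The probability that some $19L$ columns have rank below $L$ is therefore at most

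$$\binom{20L}{L}^22^{-18L}\le\big((20e)^22^{-18}\big)^L<1/2 .$$

Fix a matrix that obeys the norm bound and has no such columns. For every nonzero $\nu\in\mathbb Z^L$, the integer vector $\Xi^\top\nu$ has a nonzero entry outside any given $L$ coordinates. The conditional expectation of $e^{\mathrm i\langle\nu,\Xi v\rangle}$ is thus zero. ∎

*The models.* Let $L=\lfloor c_2k_*\rfloor$, where $c_2\le1/40$ is chosen below. For $s,r\ge C$ we have $L\ge2$. Put $m=20L$ and $J=\{1,\dots,s-m\}$. For an $m$-set $M$ disjoint from $J$, listed in increasing order, put $z_M=\Xi u_M\in\mathbb T^L$. On $\mathbb T^L$ define

$$f(z)=L^{-1/2}\sum_{i\le L}\cos z_i,\qquad w(z)=1-bf(z),\qquad g(z)=a\sin f(z).$$

Model $M$ has support $J\cup M$, design $w(z_M)$ and link $B_{J,2\lambda}+g(z_M)$.

We have $|f|\le\sqrt L$, $\|\nabla_zf\|\le1$ and $\|\nabla_z^2f\|\le L^{-1/2}$. By (F1), the function $x\mapsto f(z_M)$ and its first two derivatives are bounded in norm by $C_2\sqrt L$, for an absolute $C_2\ge1$. Set

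$$b=\frac{\varepsilon}{C_2\sqrt L},\qquad a=\frac{K\sqrt L}{r},$$

with $K$ chosen below. Assumption 2 holds, and by Lemma 6 any $L$ features are standard Gaussian.

*The Hessian.* Integration by parts on the torus gives

$$\mathbb E_z[w\nabla_z^2g]=\mathbb E_z[g\nabla_z^2w]=\kappa I_L,\qquad\kappa=abL^{-1/2}\,\mathbb E_z[\cos z_1\sin f].$$

With $\rho_L$ as in Lemma 5,

$$\mathbb E_z[\cos z_1\sin f]=\rho_L^{L-1}\,\mathbb E[\cos z_1\sin(L^{-1/2}\cos z_1)]\asymp L^{-1/2}.$$

Hence $\kappa L\asymp ab=K\lambda/C_2$. For $l,l'\in M$, the chain rule gives

$$\partial_l\partial_{l'}\,g(z_M)=u'(x_l)u'(x_{l'})(\Xi^\top\nabla_z^2g\,\Xi)_{ll'}+\mathbf 1\{l=l'\}\,u''(x_l)(\Xi^\top\nabla_zg)_l .$$

Under $\gamma$, the vector $z_M$ is independent of $(x_l,x_{l'})$. Multiplying by $w$ and taking expectations yields

$$A_{MM}=\kappa\big[(\mathbb E_\gamma u')^2\,\Xi^\top\Xi+L\operatorname{Var}_\gamma(u')\,I\big].$$

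All eigenvalues of this matrix are of order $\kappa L$. Also $A_{JJ}=2\lambda I$ and $A_{JM}=0$.

Choose the absolute constant $K$ so that $A_{MM}\succeq2\lambda I$. Then choose $c_2$ so that $a(C_2\sqrt L)^\beta\le KC_2\sqrt{c_2}\le1/4$. By (F2), Assumption 1 holds, and every model $M$ is regular.

*An orthogonal family.* Choose a prime $q\in[p/(4s),p/(2s)]$. Then $q\ge s\ge m$ and $mq\le p-s$. Identify $\{1,\dots,m\}\times\mathbb F_q$ with a set of features outside $J$. Following Nisan and Wigderson (1994), let $\mathcal F$ consist of the graphs over $\{1,\dots,m\}$ of the polynomials of degree at most $L$. It has $q^{L+1}$ members, and any two share at most $L$ features.

Put $y'=y-B_{J,2\lambda}(x)$ and $\pi_0(y')=\mathbb E_z[w(z)\varphi(y'-g(z))]$. Under the reference law $\mathbb P_0$, let $x\sim\gamma$ and $y'\sim\pi_0$ be independent. The likelihood ratio of model $M$ is

$$\mathcal L_M=\frac{w(z_M)\,\varphi(y'-g(z_M))}{\pi_0(y')}.$$

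We have $|g|\le1/4$ and $\int\varphi(y-t)^2/\varphi(y-t')\,dy=e^{(t-t')^2}$. Jensen's inequality for $1/\pi_0$ then gives $\mathbb E_0\mathcal L_M^2\le(5/4)^2e^{1/4}\le3$.

For distinct $M,M'\in\mathcal F$, Lemma 6 gives $\mathbb E_0[\mathcal L_M\mid x_{M'},y']=1$. The functions $\mathcal L_M-1$ are therefore orthogonal in $L^2(\mathbb P_0)$.

*Counting queries.* The rest is the standard orthogonality argument (Szörényi, 2009). By Bessel's inequality, every query satisfies

$$\sum_{M\in\mathcal F}(\mathbb E_M\psi-\mathbb E_0\psi)^2\le3 .$$

So $\mathbb E_0\psi$ is a valid answer for all but $3/\tau^2$ models. Let the oracle give this answer whenever it is valid.

Fix the random seed of the procedure. All but $3Q/\tau^2$ models produce the same transcript, and the output is correct for at most one of these. Success with probability $2/3$ thus requires $3Q/\tau^2+1\ge\frac23q^{L+1}$. Since $q\ge\max(s,\sqrt p/2)$ and $s\ge C$, this gives $Q/\tau^2\ge q^L\ge p^{L/4}$. ∎

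## C Proof of the results in Section 4

### C.1 Proof of Lemma 2

Let $\delta_jf=x_jf-\partial_jf$, the adjoint of $\partial_j$ in $L^2(\gamma)$. Then $A_{jj}=\langle G,\delta_j^2w\rangle_\gamma$. Put $m=|M|$, $\sigma_j=\operatorname{sign}A_{jj}$ and $v=w-1$. We have $m\lambda\le\langle G,\Psi\rangle_\gamma$, where

$$\Psi=\sum_{j\in M}\sigma_j\delta_j^2w=\Psi_0+\Psi_1,\qquad\Psi_0=\sum_{j\in M}\sigma_j(x_j^2-1),\qquad\Psi_1=\sum_{j\in M}\delta_jV_j ,$$

and $V_j=\sigma_j(x_jv-\partial_jv)$. The Gaussian divergence identity for Sobolev vector fields (Nualart, 2006, Proposition 1.3.1) states that

$$\|\Psi_1\|_\gamma^2=\mathbb E_\gamma\sum_{j\in M}V_j^2+\mathbb E_\gamma\sum_{i,j\in M}\partial_iV_j\,\partial_jV_i .$$

By Assumption 2, $\|V\|\le\varepsilon\|x_M\|+\varepsilon$. The $m\times m$ matrix with entries

$$\partial_iV_j=\sigma_j\big(\mathbf 1\{i=j\}v+x_j\partial_iv-\partial_i\partial_jv\big)$$

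has Frobenius norm at most $2\varepsilon\sqrt m+\varepsilon\|x_M\|$. Hence $\|\Psi_1\|_\gamma^2\le(4+9)\varepsilon^2m$. This gives $\|\Psi_1\|_\gamma\le4\varepsilon\sqrt m$ and $\|\Psi\|_\gamma\le3\sqrt m$.

The function $\Psi$ is orthogonal to every $h_\alpha$ whose support misses $M$, and $\Psi_0$ has degree $2$. Splitting $G$ at degree $\ell$ gives

$$m\lambda\le3\sqrt m\,\Big(\sum_{|\alpha|\le\ell,\ \operatorname{supp}\alpha\cap M\ne\emptyset}\theta_\alpha^2\Big)^{1/2}+4\varepsilon\sqrt m\,\|G^{>\ell}\|_\gamma .$$

Lemma 4 completes the proof. Taking $M=\mathcal S_0$ also gives $s\lambda\le\|\Psi\|_\gamma\|G^{>0}\|_\gamma\le6\sqrt s$, as claimed in Section 2.1. ∎

### C.2 Proof of Lemma 3

The procedure is a clipped form of iterative hard thresholding (Blumensath and Davies, 2009). The vector $\theta=(\theta_\alpha)_{\alpha\in\mathcal D}$ has at most $N=\binom{s+D}{s}$ nonzero entries. By Lemma 4 we can choose $R=Cr$ so that

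$$\rho':=\|G-[G]_R\|_\gamma\le\|G^2\|_\gamma/R\le\lambda/(1600\varepsilon).$$

Put $\tau=\lambda/(800\sqrt{2N})$ and $\theta^{(0)}=0$. At step $t$, let $f_t=[\sum_\alpha\theta^{(t)}_\alpha h_\alpha]_R$. For each $\alpha\in\mathcal D$, compute an estimate $\widehat m_\alpha$, with error at most $\tau$, of

$$m_\alpha=\mathbb E_\gamma[f_th_\alpha]+\mathbb E[(y-f_t(x))h_\alpha(x)]=\theta_\alpha+\langle(w-1)(G-f_t),h_\alpha\rangle_\gamma .\tag{6}$$

Use median-of-means, with simulated Gaussian points for the first expectation and fresh observations for the second. Obtain $\theta^{(t+1)}$ by keeping the $N$ entries of $\widehat m$ that are largest in absolute value.

*Accuracy.* Let $e_t=\|\theta^{(t)}-\theta\|$. Clipping is $1$-Lipschitz, so $\|G-f_t\|_\gamma\le\rho'+\rho+e_t$. By (6) and Bessel's inequality, $\|m-\theta\|\le\varepsilon(\rho'+\rho+e_t)$.

Let $U$ be the union of the supports of $\theta$ and $\theta^{(t+1)}$, so that $|U|\le2N$. The vector $\theta^{(t+1)}$ is a best $N$-sparse approximation of $\widehat m_U$. Therefore

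$$e_{t+1}\le2\|\widehat m_U-\theta\|\le2\varepsilon(e_t+\rho+\rho')+2\sqrt{2N}\,\tau .$$

Since $2\varepsilon\le1/2$ and $e_0\le3$, for $t\ge1$ we obtain

$$e_t\le12\varepsilon2^{-t}+4\varepsilon\rho+\frac\lambda{400}+\frac\lambda{200}.$$

After $\lceil\log_2(4800r)\rceil$ steps, this is at most $4\varepsilon\rho+\lambda/100$.

*Cost.* Assumption 1 gives $|G(x)|\le2+\sqrt s+\|x_{\mathcal S_0}\|$. Also $\mathbb E_\gamma[x_j^2h_\alpha^2]=2\alpha_j+1$ and $w\le5/4$. Both variables averaged in (6) thus have second moment at most $V=C(s+D+R^2)$.

There are at most $(p+1)^D$ indices. A union bound shows that $CV\tau^{-2}D\log p$ draws per step make all estimates accurate with probability at least $1-1/(2p)$. By (F3), each of $s,r,D,N$ is at most $e^{CH}$. This gives the stated sample size and operation count. ∎

### C.3 Proof of Theorem 3 and Corollary 1

The definitions give $2\le k\le D$ and

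$$\varepsilon k^{-\beta/2}\le\lambda\sqrt k/200,\qquad\varepsilon D^{-\beta/2}\le\lambda/200.\tag{7}$$

We work on the event that both calls to Fit succeed. It has probability at least $1-1/p$.

*Screening.* Suppose that $k<s$. Lemmas 3 and 4 and (7) give $\|\widehat\theta-\theta\|\le\Delta$. The objective (3) at $\mathcal S_0$ is therefore at most $2\Delta^2$. Hence $|\mathcal I|\le2s$, and the first term of (3) at $\mathcal I$ is at most $2\Delta^2$.

Let $M=\mathcal S_0\setminus\mathcal I$. If the support of $\alpha$ meets $M$, it is not contained in $\mathcal I$. When $M\ne\emptyset$, Lemma 2 with $\ell=k$ yields

$$\lambda\sqrt{|M|}\le3(\sqrt2+1)\Delta+\lambda\sqrt k/25<\lambda\sqrt k .$$

Thus $|\mathcal S_0\setminus\mathcal I|\le\min(k,s)$. This also holds trivially when $k\ge s$.

*Selection.* The second dictionary now contains every index of degree at most $D$ supported in $\mathcal S_0$. So $\|\widetilde\theta-\theta\|\le\lambda/20$. The quantity $(\sum_{|\alpha|\le D,\,\alpha_j>0}\theta_\alpha^2)^{1/2}$ is zero for $j\notin\mathcal S_0$. For $j\in\mathcal S_0$ it is at least $0.32\lambda$, by Lemma 2 and (7). The threshold $\lambda/6$ separates the two cases.

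*Cost.* The first dictionary is used only when $k<s$, and it has at most $(p+1)^k$ elements. The second has at most $p^{\min(k,s)}\binom{3s+D}{D}\le p^{Ck_*}e^{CH}$ elements.

To minimize (3), form the following network (Picard, 1976). Join a source to each $\alpha$ with capacity $\widehat\theta_\alpha^2$. Join $\alpha$ to each $j\in\operatorname{supp}\alpha$ with infinite capacity. Join each $j$ to a sink with capacity $\Delta^2/s$. The features on the source side of a minimum cut minimize (3). This takes polynomial time, so Lemma 3 gives the stated totals.

The data enter only through the second expectation in (6), which is needed to accuracy $\tau/2$. Clipping its integrand at $4V/\tau$ causes a bias of at most $\tau/4$. One query of tolerance $\tau^2/(16V)$ therefore suffices for each expectation. This proves the bound on the query cost. ∎

*Proof of Corollary 1.* The upper bounds follow from Theorem 3. The lower bound on $n^*$ combines Theorem 1 with Proposition 1(c).

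By Hoeffding's inequality, a procedure with $Q$ queries of tolerance $\tau$ can be simulated from $CQ\tau^{-2}\log(2Q)$ observations, with failure probability at most $1/12$. The same two results therefore give $\log Q^*\ge c\{H+\log(1/\lambda)\}-C$. Combine this with the bound $\log Q^*\ge ck_*\log p$ from Theorem 2. ∎
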